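# Sharp Learning Curves for a Slowly Changing Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a fixed function from a class of VC-dimension $d$ when the distribution of examples moves by at most $\gamma$ in total variation at each trial. Bartlett bounded the steady-state mistake probability by $4(d^2\gamma)^{1/3}$, and Long showed that its order is $\sqrt{d\gamma}$. We determine the leading constants. The one-inclusion graph strategy, which is not told $\gamma$, has steady-state mistake probability at most $\sqrt{2d\gamma}+\gamma$. For an explicit class, no strategy achieves less than $(1-o(1))\sqrt{2d\gamma}$, where $o(1)$ refers to $d\to\infty$ and $d\gamma\le1/8$. For the easiest class of dimension $d$, the corresponding constant is $\sqrt{(1-e^{-2})/8}$ in place of $\sqrt2$. More generally, we find the highest and lowest optimal learning curves to within a factor $1+o(1)$, uniformly over all sample sizes and all schedules of drift. We also show that every consistent strategy has steady-state mistake probability $O(\sqrt{d\gamma})$, which removes the logarithmic factor from a bound of Barve and Long.

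## 1 INTRODUCTION

This paper concerns a learner that must predict the labels of independent random examples whose distribution changes gradually, while the rule that labels them stays fixed. Old examples remain correct, but they may say little about the part of the domain that has recently become likely. The learning curve therefore levels off at a positive height. We ask what that height is, how the curve approaches it, and whether a simple learner can come close to it.

The model is due to Bartlett [Bar92]. Let $d$ be the VC-dimension of the target class and $\gamma$ the largest permitted distance between consecutive distributions. His main upper bound ([Bar92], Theorem 15) on the probability of a mistake at trial $t$ is $2d/t+(d^2\gamma/2)^{1/3}$ for small $t$, and $4(d^2\gamma)^{1/3}$ for large $t$. His lower bound ([Bar92], Theorem 18), which holds for every class, is $\sqrt{(d-2)\gamma}/(4e)$ for large $t$.

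Barve and Long [BL97] showed that any consistent strategy reaches accuracy $\epsilon$ if $\gamma=O(\epsilon^2/(d\log(1/\epsilon)))$. Long [Lon99] used a variant of the one-inclusion graph strategy of Haussler, Littlestone and Warmuth [HLW94] to show that $\gamma=O(\epsilon^2/d)$ suffices. The optimal steady-state error is thus known to be of order $\sqrt{d\gamma}$. These results do not identify the constant, and they do not decide whether consistent strategies need the logarithm. Without drift the constant is known: Li, Long and Srinivasan [LLS01] proved that the bound $d/t$ of [HLW94] is asymptotically optimal.

Much related work lets the labels drift as well [HL94, Lon99]. In that setting, Hanneke, Kanade and Yang [HKY15] and Mazzetto and Upfal [MU23] adapt to an unknown amount of drift, and Ma *et al.* [MCDD26] study efficient learning of halfspaces. These models are more general than ours, and the bounds are stated up to constant or logarithmic factors.

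We prove three results in Bartlett's model. The table gives their steady-state form. In it, $o(1)$ tends to zero as $d\to\infty$, uniformly over $0<\gamma\le 1/(8d)$, and $\kappa=\sqrt{(1-e^{-2})/8}\approx0.329$.

| Steady-state mistake probability | Earlier bound | This paper |
|---|---|---|
| Best strategy, hardest class | $\Theta(\sqrt{d\gamma})$ [Bar92, Lon99] | $(\sqrt2+o(1))\sqrt{d\gamma}$ |
| Best strategy, easiest class | $\Theta(\sqrt{d\gamma})$ [Bar92, Lon99] | $(\kappa+o(1))\sqrt{d\gamma}$ |
| Any consistent strategy | $O\big(\sqrt{d\gamma\log(1/(d\gamma))}\big)$ [BL97] | $O(\sqrt{d\gamma})$ |

The first two results extend to the whole learning curve, and to drift bounds that vary from trial to trial. The third also holds with high probability. It shows that a polynomial-time consistent hypothesis finder is enough to tolerate drift of the optimal order.

Section 2 gives the model and defines the two curves that appear in our bounds. Section 3 proves upper bounds for the one-inclusion graph strategy, for consistent strategies, and for the easiest class. Section 4 proves the matching lower bounds. Section 5 evaluates the curves for a constant rate of drift, and Section 6 lists the remaining questions.

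## 2 DEFINITIONS AND NOTATION

Let $F$ be a class of functions from a domain $X$ to $\{0,1\}$. A finite set is *shattered* by $F$ if each of its labellings is the restriction of a member of $F$. The VC-dimension of $F$ is the largest size of a shattered set. We denote it by $d$, and assume $1\le d<\infty$. As in [Bar92], all sets and functions that arise are assumed measurable.

We write $a_+=\max(a,0)$, and $|I|$ for the length of an interval $I$. If $a\ge1$, the interval $(a,1)$ is empty and $\int_a^1$ is zero.

### 2.1 COMPARING DISTRIBUTIONS

The distance between distributions $P$ and $P'$ is
$$\|P-P'\|=\sup_E|P(E)-P'(E)|.$$
It equals $\int(p-p')_+$ when $p$ and $p'$ are densities with respect to a common measure. For measures $\nu$ and $\mu$, we write $\nu\le\mu$ if $\nu(E)\le\mu(E)$ for all $E$.

It is convenient to count time backwards from the trial $t\ge2$ at which the prediction is made.

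**Definition 1 (Admissible Sequence)** *A drift schedule is a sequence $\Delta$ of numbers $0=\Delta_0\le\Delta_1\le\dots\le\Delta_{t-1}$. Distributions $P_1,\dots,P_t$ are $\Delta$-admissible if*
$$\|P_{t-j}-P_{t-j+1}\|\le\Delta_j-\Delta_{j-1},\qquad j=1,\dots,t-1.$$
*They are $\gamma$-admissible if this holds with $\Delta_j=j\gamma$.*

### 2.2 THE DEFINITION OF LEARNING

Examples $x_i\sim P_i$ are drawn independently and labelled by a target $f\in F$. A *prediction strategy* $Q$ is a possibly randomized map that takes any sequence of labelled points, together with one unlabelled point, to $\{0,1\}$. It receives $(x_i,f(x_i))_{i<t}$ and $x_t$, and it makes a *mistake* if its output differs from $f(x_t)$.

**Definition 2 (Mistake Bounds)** *Let $\hat M_{Q,F}(\Delta)$ be the supremum of the probability of a mistake over all $f\in F$ and all $\Delta$-admissible sequences. The optimal mistake bound is*
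$$R_F(\Delta)=\inf_Q\hat M_{Q,F}(\Delta).$$
*When $\Delta_j=j\gamma$, we write $\hat M_{Q,F}(\gamma,t)$ and $R_F(\gamma,t)$. The class $F$ can be $(\epsilon,\gamma)$-predicted if $R_F(\gamma,t)<\epsilon$ for some $t$.*

Tossing a coin shows that $R_F(\Delta)\le1/2$.

### 2.3 TWO LEARNING CURVES

For $0<u<1$ and $z\ge0$, put
$$n(u)=\#\{1\le j\le t-1:\Delta_j<u\},\qquad \phi(z)=\sup_{\lambda>0}\left(e^{-\lambda}-\frac z\lambda\right).$$

**Definition 3** *The upper and lower curves for dimension $d$ and schedule $\Delta$ are*
$$\overline\rho=\min_{1\le k\le t-1}\frac{d+\Delta_1+\dots+\Delta_k}{k},\qquad \underline\rho=\frac12\inf_{\theta>0}\Psi(\theta),$$
*where*
$$\Psi(\theta)=\theta d+\int_0^1\phi(\theta n(u))\,du.$$

We will show that, up to factors that tend to $1$ as $d\to\infty$, the largest value of $R_F(\Delta)$ over classes of dimension $d$ is $\min(\overline\rho,1/2)$, and the smallest is $\underline\rho$. We need some facts about $\phi$.

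**Proposition 4** *The function $\phi$ is convex and nonincreasing, and it vanishes on $[1/e,\infty)$. For $0\le z\le1/e$, let $\lambda(z)$ be the solution in $[0,1]$ of $\lambda^2e^{-\lambda}=z$. Then*
$$\phi(z)=(1-\lambda(z))e^{-\lambda(z)},$$
*and $\phi'(z)=-1/\lambda(z)$ for $0<z<1/e$. Moreover,*
$$\int_0^\infty\phi(z)\,dz=\frac{1-e^{-2}}8=\kappa^2.$$

**Proof** A supremum of nonincreasing affine functions is convex and nonincreasing. Letting $\lambda\to\infty$ gives $\phi\ge0$, and the inequality $\lambda e^{-\lambda}\le1/e$ gives $\phi(z)\le0$ for $z\ge1/e$. Clearly $\phi(0)=1$.

For $0<z\le1/e$, the derivative of $e^{-\lambda}-z/\lambda$ has the sign of $z-\lambda^2e^{-\lambda}$. The function therefore rises until $\lambda(z)$, falls, and finally rises towards zero. Its value at $\lambda(z)$ is $(1-\lambda(z))e^{-\lambda(z)}\ge0$, so this is the supremum.

In terms of the parameter $\lambda$, we have $d\phi/d\lambda=-(2-\lambda)e^{-\lambda}$ and $dz/d\lambda=\lambda(2-\lambda)e^{-\lambda}$. This gives $\phi'$, and also
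$$\int_0^\infty\phi=\int_0^1\lambda(1-\lambda)(2-\lambda)e^{-2\lambda}\,d\lambda=\frac{1-e^{-2}}8.\qquad\square$$

## 3 UPPER BOUNDS

The proof in [Bar92] compares a window of recent examples with a sample from a single distribution. We instead divide the final distribution into layers, according to how long each layer has been present. The layer at level $u$ is part of each of the $n(u)$ preceding distributions. All three upper bounds use this decomposition.

**Lemma 5** *If $P_1,\dots,P_t$ is $\Delta$-admissible, there are distributions $K_u$, $0<u<1$, such that*
$$P_t=\int_0^1K_u\,du\qquad\text{and}\qquad \nu_j:=\int_{\Delta_j}^1K_u\,du\le P_{t-j},\quad j=0,\dots,t-1.$$

**Proof** Let $p_i$ be the density of $P_i$ with respect to $P_1+\dots+P_t$. Let $\mu_j$ be the measure with density $q_j=\min(p_t,\dots,p_{t-j})$, and put $b_j=1-\mu_j(X)$. Since
$$q_{j-1}-q_j=(q_{j-1}-p_{t-j})_+\le(p_{t-j+1}-p_{t-j})_+,$$
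we have $0\le b_j-b_{j-1}\le\Delta_j-\Delta_{j-1}$. As $b_0=0$, it follows that $b_j\le\Delta_j$.

Set $\mu_t=0$ and $b_t=1$. For $b_j<u\le b_{j+1}$, define
$$K_u=\frac{\mu_j-\mu_{j+1}}{b_{j+1}-b_j}.$$
Telescoping gives $\int_{b_j}^1K_u\,du=\mu_j$. For $j=0$ this is the first claim. In general it gives $\nu_j\le\mu_j\le P_{t-j}$. $\square$

### 3.1 AN UPPER BOUND FOR THE ONE-INCLUSION GRAPH STRATEGY

For a finite set $S\subseteq X$, the *one-inclusion graph* has the restrictions of members of $F$ to $S$ as its vertices. Two vertices are adjacent if they differ at exactly one point. We use the known fact that this graph has an orientation in which every out-degree is at most $d$ ([HLW94]; see also [Hau95]).

The strategy $Q_1$ fixes one such orientation for each $S$, and uses the graph for $S=\{x_1,\dots,x_t\}$. If only one vertex agrees with the observed labels, it predicts according to that vertex. If two agree, they form an edge, and it predicts according to the head of the edge. The strategy is deterministic and does not depend on $\Delta$.

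Let $U_1,\dots,U_{t-1}$ be independent and uniform on $(0,1)$, and define
$$N(u)=\#\{1\le j\le t-1:\Delta_j<U_j<u\},\qquad \tau(u)=\Pr(N(u)<d). \tag{1}$$
Thus $N(u)$ is a sum of independent Bernoulli variables with means $(u-\Delta_j)_+$.

**Theorem 6** *For every class $F$ of VC-dimension $d$ and every schedule $\Delta$,*
$$\hat M_{Q_1,F}(\Delta)\le\int_0^1\tau(u)\,du\le\overline\rho.$$

The only property of $Q_1$ that we need is the following one, from [HLW94].

**Lemma 7** *Fix $f\in F$ and a list of $t$ points. Whether $Q_1$ makes a mistake when a given entry is placed last does not depend on the order of the other entries. It makes a mistake for at most $d$ entries.*

**Proof** The graph and the observed labels do not depend on the order of the other entries. A point that occurs twice in the list cannot cause a mistake. Any other mistake corresponds to an edge that leaves $f|_S$ and whose ends differ at the point concerned. There are at most $d$ such edges. $\square$

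We will condition on an unordered sample and ask which of its members came last. This device is also used in conformal prediction under covariate shift [TBCR19]. Here the layers allow us to rank the answers by their probability.

**Proof (of Theorem 6)** Fix $f$ and an admissible sequence, and take $K_u$ and $\nu_j$ from Lemma 5. Let $U_0$ be a further independent uniform variable. Call an index $j\in\{0,\dots,t-1\}$ *retained* if $U_j>\Delta_j$. Index $0$ is always retained.

Independently for each $j$, draw $x_{t-j}$ from $K_{U_j}$ if $j$ is retained, and from $(P_{t-j}-\nu_j)/\min(\Delta_j,1)$ otherwise. The examples are then independent and have the required distributions.

Condition on the set $J$ of retained indices and on the examples $x_{t-j}$ with $j\notin J$. The pairs $(U_j,x_{t-j})$, $j\in J$, are independent. With respect to the common measure $K_u(dx)\,du$, pair $j$ has density $\mathbf 1[u>\Delta_j]/(1-\Delta_j)$.

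Now condition also on the unordered collection of these pairs. List it as $(u_1,w_1),\dots,(u_r,w_r)$, where almost surely $u_1<\dots<u_r$. What remains random is the bijection $\pi:J\to\{1,\dots,r\}$ that assigns pairs to indices. Call $\pi$ *feasible* if $u_{\pi(j)}>\Delta_j$ for all $j\in J$. The joint density takes the same value at all feasible bijections and is zero at the others. Hence $\pi$ is uniform over the feasible bijections.

We claim that the conditional probability that $\pi(0)=l$ is nonincreasing in $l$. Take a feasible $\pi$ with $\pi(0)=l+1$, and exchange the values $l$ and $l+1$. Index $0$ can accept any pair, and the other index involved receives a higher level than before. The result is therefore feasible. The exchange is injective, which proves the claim.

The conditioning determines the $t$ examples up to order. By Lemma 7, a mistake occurs exactly when $\pi(0)$ lies in a certain fixed set of at most $d$ values. By the claim, this is no more likely than the event $\pi(0)\le d$. That event is the same as $N(U_0)<d$. Removing the conditioning gives
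$$\Pr(\text{mistake})\le\Pr(N(U_0)<d)=\int_0^1\tau(u)\,du.$$

For the second inequality, fix $j\ge1$, and let $N_j(u)$ be the count $N(u)$ with index $j$ omitted. It is at most $N(u)$ and is independent of $U_j$. Therefore
$$\int_{\Delta_j}^1\tau(u)\,du\le\int_{\Delta_j}^1\Pr(N_j(u)<d)\,du=\Pr\big(U_j>\Delta_j\text{ and }N_j(U_j)<d\big).$$
The last event says that $j$ is retained and has one of the $d$ lowest levels among the retained indices in $\{1,\dots,t-1\}$. Almost surely, at most $d$ of these events occur together. Hence
$$\sum_{j=1}^{t-1}\int_{\Delta_j}^1\tau(u)\,du\le d.$$
Since $\tau\le1$, we also have $\int_0^1\tau\le\Delta_j+\int_{\Delta_j}^1\tau$. Summing over $j=1,\dots,k$ gives
$$k\int_0^1\tau(u)\,du\le d+\Delta_1+\dots+\Delta_k$$
for every $k\le t-1$. $\square$

When there is no drift, $\int_0^1\tau=\min(d/t,1)$, so the first inequality recovers the bound of [HLW94].

### 3.2 AN UPPER BOUND FOR CONSISTENT STRATEGIES

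A *consistent strategy using $H$*, where $H\supseteq F$, chooses from the first $t-1$ labelled examples a hypothesis $h\in H$ that agrees with all of them, and predicts $h(x_t)$.

**Theorem 8** *Let $H$ have VC-dimension $d$, let $f\in H$, and let $P_1,\dots,P_t$ be $\gamma$-admissible, with $0<\gamma\le1$ and $t>d$. Let $0<\delta<1$ and $D=d+\ln(1/\delta)$. With probability at least $1-\delta$, every $h\in H$ that agrees with $f$ on $x_1,\dots,x_{t-1}$ satisfies*
$$P_t(h\ne f)\le60\sqrt{D\gamma}+\frac3{t-1}\left(d\ln\frac{t-1}d+5D\right). \tag{2}$$
*The mistake probability of any consistent strategy using $H$ is at most the right-hand side of (2) with $D=d+1$.*

The usual logarithm comes from counting the labellings of an entire sample. To control the error within one layer, it is enough to count the labellings of the examples that fall in that layer. The recent layers are light, so few examples fall in them.

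The next lemma makes this precise. Its proof is the double-sample argument of [BEHW89]. Restricting such an argument to a region of small mass is a familiar idea in the stationary case [GK06, Han16].

**Lemma 9** *Let $\mathcal E$ be a family of sets of VC-dimension at most $D$, where $D\ge1$ is real. Let $\nu$ be a measure with $\nu(X)\le a$, and let $z_1,\dots,z_k$ be independent points, each with distribution at least $\nu$. Put $y=\max(1,2ka/D)$, and let $v\ge0$. With probability at least $1-e^{-v}$, every $E\in\mathcal E$ that contains none of the $z_i$ satisfies*
$$\nu(E)<\epsilon:=\frac3k\,(D\ln y+3D+v).$$

**Proof** Adjoin a point $*$ that belongs to no member of $\mathcal E$. Keep $z_i$ with probability equal to the density of $\nu$ with respect to the law of $z_i$, and otherwise replace it by $*$. The resulting points are independent with common law $\nu+(1-\nu(X))\delta_*$. A set that avoids the original points also avoids these. It is enough to bound the probability $\beta$ that some $E$ with $\nu(E)\ge\epsilon$ avoids the new points.

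Draw a second sample of $k$ points from the same law. Since $k\epsilon\ge9$, Chebyshev's inequality shows that a given $E$ with $\nu(E)\ge\epsilon$ contains at least $k\epsilon/2$ of them with probability at least $1/2$. So with probability at least $\beta/2$, some $E$ avoids the first sample and contains at least $k\epsilon/2$ points of the second.

Swap the $i$th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law. Each trace of $\mathcal E$ on the $2k$ points has the property above with probability at most $2^{-k\epsilon/2}\le e^{-k\epsilon/3}$.

Let $B$ be the number of the $2k$ points that differ from $*$. By Sauer's lemma (see [BEHW89]), there are at most $\sum_{i\le D}\binom Bi$ traces. The expectation of this number is
$$\sum_{i\le D}\binom{2k}i\nu(X)^i\le\sum_{i\le D}\frac{(yD)^i}{i!}\le(ey)^D.$$
Hence $\beta\le2(ey)^De^{-k\epsilon/3}=2e^{-2D-v}\le e^{-v}$. $\square$

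**Proof (of Theorem 8)** The sets $\{h\ne f\}$, $h\in H$, form a family $\mathcal E$ of VC-dimension $d$. Take $K_u$ from Lemma 5, and define $\nu_j=\int_{j\gamma}^1K_u\,du$ for all integers $j\ge0$. Put $k_l=2^l\lceil\sqrt{D/\gamma}\,\rceil$, so that
$$2^l\sqrt{D/\gamma}\le k_l\le2^{l+1}\sqrt{D/\gamma}.$$
Let $L\ge0$ be the first index with $k_L\ge t-1$. Then
$$P_t=(\nu_0-\nu_{k_0})+\sum_{l=0}^{L-1}(\nu_{k_l}-\nu_{k_{l+1}})+\nu_{k_L}. \tag{3}$$
We bound the mass that each term gives to a set $E\in\mathcal E$ that avoids $x_1,\dots,x_{t-1}$.

The first term has total mass at most $k_0\gamma\le2\sqrt{D\gamma}$.

For $l<L$, the measure $\nu_{k_l}-\nu_{k_{l+1}}$ has mass at most $k_l\gamma$, and it is at most $P_{t-j}$ for $j=1,\dots,k_l$. Apply Lemma 9 to these $k_l$ examples, with $a=k_l\gamma$ and $v=\ln(2^{l+2}/\delta)$. Here $y\le8\cdot4^l$ and $v\le(l+2)D$. Except with probability $\delta2^{-l-2}$, the mass of every such $E$ is at most
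$$\frac{3D}{k_l}\,(\ln8+l\ln4+l+5)\le3\,(7.1+2.4\,l)\,2^{-l}\sqrt{D\gamma}.$$
These bounds sum to at most $57\sqrt{D\gamma}$, and the failure probabilities sum to at most $\delta/2$.

The last term of (3) is at most $P_i$ for every $i<t$. Apply Lemma 9 with $d$ in place of $D$, and with $k=t-1$, $a=1$ and $v=\ln(2/\delta)$. Except with probability $\delta/2$,
$$\nu_{k_L}(E)\le\frac3{t-1}\left(d\ln\frac{2(t-1)}d+3d+\ln\frac2\delta\right)\le\frac3{t-1}\left(d\ln\frac{t-1}d+5D\right).$$
Adding the three contributions proves (2).

Finally, let $b(v)$ be the right-hand side of (2) with $D=d+v$. The error of the chosen hypothesis exceeds $b(v)$ with probability at most $e^{-v}$. Since $b$ is increasing and concave, the expected error is at most $E\,b(V)\le b(1)$, where $V$ is exponential with mean $1$. $\square$

It follows that, for a small absolute constant $c$, every consistent strategy reaches mistake probability $\epsilon\le 1/2$ when $\gamma\le c\epsilon^2/d$. It does so after $O((d/\epsilon)\log(1/\epsilon))$ examples, as in the stationary bound of [BEHW89].

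### 3.3 AN UPPER BOUND FOR THE EASIEST CLASS

Let $C_d$ be the class of all functions from $\{1,\dots,d\}$ to $\{0,1\}$. Every class of dimension $d$ contains a copy of it on a shattered set, so no such class is easier to predict.

**Theorem 10** *For every $d$ and every schedule $\Delta$, we have $R_{C_d}(\Delta)\le\underline\rho$.*

**Proof** Use the strategy that repeats the label of $x_t$ if that point has been seen, and tosses a coin otherwise. For each $i$ with $p_i=P_t(i)>0$, put
$$r_i=\frac1{p_i}\int_0^1K_u(i)\,n(u)\,du.$$
Lemma 5 gives $\sum_{j\ge1}P_{t-j}(i)\ge p_ir_i$. The mistake probability is therefore at most $\frac12\sum_ip_ie^{-p_ir_i}$.

Fix $\theta>0$. Taking $\lambda=p_ir_i$ in the definition of $\phi(\theta r_i)$ gives
$$e^{-p_ir_i}\le\theta/p_i+\phi(\theta r_i),$$
and this also holds if $r_i=0$. Since $K_u(i)/p_i$ is a probability density in $u$, Jensen's inequality gives
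$$p_ie^{-p_ir_i}\le\theta+\int_0^1K_u(i)\,\phi(\theta n(u))\,du.$$
The sum over $i$ is at most $\Psi(\theta)$. $\square$

## 4 LOWER BOUNDS

We give two constructions. The first matches Theorem 6 for one particular class. The second matches Theorem 10 and applies to every class.

### 4.1 A LOWER BOUND FOR GRAPHS OF POLYNOMIALS

Let $\mathbb F$ be the algebraic closure of the field with two elements. It is countable, and it contains the finite field $\mathbb F_q$ for every power $q$ of two. Let $G_d$ be the class of indicator functions of the graphs
$$\{(a,g(a)):a\in\mathbb F\}\subseteq\mathbb F^2,$$
where $g$ is a polynomial of degree less than $d$.

This class has VC-dimension $d$. By interpolation, any $d$ points with distinct first coordinates are shattered. A shattered set of $d+1$ points would lie on one graph. But any graph through $d$ of those points would then contain the remaining one.

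**Theorem 11** *For every $d\ge3$ and every schedule $\Delta$, with $\tau$ as in (1),*
$$R_{G_d}(\Delta)\ge\sup_{0<p\le1/2}p\,\tau(p)\ge\left(1-2\sqrt{\frac{\ln d}d}\right)\min\left(\overline\rho,\frac12\right).$$

The construction spends all of the permitted drift on introducing positive examples. Until $d$ of them have been seen, a new positive example looks like a negative one. The reason is that any $d$ values of a random polynomial are independent, the fact behind Shamir's secret sharing scheme [Sha79].

**Proof** Fix $p\le1/2$, a power $q$ of two, and a strategy $Q$. Choose the target polynomial $g$ uniformly from those of degree less than $d$ over $\mathbb F_q$. Let $A_g$ be uniform on its graph in $\mathbb F_q^2$, and let $B_g$ be uniform on the rest of $\mathbb F_q^2$. Define
$$P_{t-j}=p_jA_g+(1-p_j)B_g,\qquad p_j=(p-\Delta_j)_+.$$
Consecutive distributions are at distance $p_{j-1}-p_j\le\Delta_j-\Delta_{j-1}$, so the sequence is admissible for every $g$. The labels $y_j$ of the examples $x_{t-j}$ are independent Bernoulli variables with means $p_j$, and they are independent of $g$.

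Condition on a label vector $(y_0,\dots,y_{t-1})$ with at most $d$ ones. We claim that the law of $(x_1,\dots,x_t)$ is within distance $t^2/q$ of the uniform law on $(\mathbb F_q^2)^t$. To see this, write
$$x_{t-j}=(a_j,\ g(a_j)+e_j).$$
Here the $a_j$ are uniform, $e_j=0$ if $y_j=1$, and $e_j$ is uniform on the nonzero elements if $y_j=0$. All these variables are independent.

Make $e_j$ uniform on all of $\mathbb F_q$ whenever $y_j=0$. This changes the law by at most $t/q$. The $a_j$ are distinct except with probability at most $\binom t2/q$. Given distinct $a_j$, the values of $g$ at the at most $d$ positive examples are independent and uniform, by interpolation. The other second coordinates are independent and uniform because of the $e_j$. The distance from the uniform law is thus at most $(t+\binom t2)/q\le t^2/q$, as claimed.

Now fix observed labels $(y_1,\dots,y_{t-1})$ with fewer than $d$ ones. Let $\alpha$ be the probability that $Q$ predicts $1$ when it is given these labels and $t$ independent uniform points. The claim applies for both values of $y_0$. Hence the conditional mistake probability is at least
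$$p(1-\alpha)+(1-p)\alpha-\frac{t^2}q\ge p-\frac{t^2}q,$$
where we used $p\le1/2$.

The number of observed ones has the law of $N(p)$. So the mistake probability, averaged over $g$, is at least $p\,\tau(p)-t^2/q$, and some $g$ attains this value or more. Letting $q\to\infty$ proves the first inequality.

For the second, put $\eta=\sqrt{(\ln d)/d}$ and $p=(1-\eta)\min(\overline\rho,1/2)$. Since the $\Delta_j$ are nondecreasing, Definition 3 gives
$$\sum_{j=1}^{t-1}(\overline\rho-\Delta_j)_+=\max_{0\le k\le t-1}\Big(k\overline\rho-\sum_{j=1}^k\Delta_j\Big)\le d.$$
Also $(p-\Delta_j)_+\le(1-\eta)(\overline\rho-\Delta_j)_+$, so $E\,N(p)\le(1-\eta)d$. Markov's inequality applied to $(1-\eta)^{-N(p)}$ gives
$$\Pr(N(p)\ge d)\le(1-\eta)^d\exp\left(\frac{\eta\,E\,N(p)}{1-\eta}\right)\le\big((1-\eta)e^{\eta}\big)^d\le e^{-\eta^2d/2}=d^{-1/2}\le\eta.$$
Therefore $p\,\tau(p)\ge(1-\eta)^2\min(\overline\rho,1/2)$, which implies the result. $\square$

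### 4.2 A LOWER BOUND FOR EVERY CLASS

As in [Bar92], we move probability from one point of a shattered set onto the others shortly before trial $t$. In that construction the new points have equal masses and arrive together. To obtain the best constant, we introduce them one after another, with masses determined by the minimizer of $\Psi$.

**Theorem 12** *For every class $F$ of VC-dimension $d$ and every schedule $\Delta$,*
$$R_F(\Delta)\ge\left(1-\frac8{\sqrt d}\right)\underline\rho.$$

**Lemma 13** *Let $I_1,\dots,I_r$ be disjoint subintervals of $(0,1)$, with $r<d$, and put $a_{ij}=|I_i\cap(\Delta_j,1)|$. Then*
$$R_F(\Delta)\ge\frac12\sum_{i=1}^r|I_i|\prod_{j=1}^{t-1}(1-a_{ij}).$$

**Proof** Take shattered points $w_0,\dots,w_r$. Let $P_{t-j}(w_i)=a_{ij}$ for $i\ge1$, and give the remaining mass to $w_0$. In passing from $P_{t-j}$ to $P_{t-j+1}$, mass leaves only $w_0$, and the amount is at most $\Delta_j-\Delta_{j-1}$. So the sequence is admissible.

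Choose the target so that the labels of these points are independent fair bits. If $x_t$ has not been seen, any strategy errs with probability $1/2$. The sum in the statement is the probability that $x_t$ is an unseen point among $w_1,\dots,w_r$. $\square$

**Proof (of Theorem 12)** We may assume $d>64$. If $\Delta_1\ge1$, then $n(u)=0$ throughout and $\underline\rho=1/2$. Lemma 13 with the single interval $(0,1)$ settles this case. Assume now that $\Delta_1<1$.

We first rewrite $\underline\rho$. The function $n$ is nondecreasing, takes finitely many values, and is positive on $(\Delta_1,1)$. By Proposition 4, $\Psi$ is convex, its slope tends to $-\infty$ at $0$, and it tends to infinity with $\theta$. It therefore has a minimizer $\theta>0$.

Let $b_-$ and $b_+$ be the lengths of the initial segments of $(0,1)$ on which $\theta n(u)<1/e$ and $\theta n(u)\le1/e$, respectively. For $u<b_+$, put
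$$\lambda_u=\lambda(\theta n(u)),\qquad m(u)=\lambda_ue^{-\lambda_u}/\theta.$$
Then $\lambda_u\in[0,1]$ is nondecreasing in $u$, and $n(u)=\lambda_um(u)$.

By Proposition 4, the left and right derivatives of $\Psi$ at its minimizer are
$$d-\int_0^{b_+}m(u)\,du\le0\qquad\text{and}\qquad d-\int_0^{b_-}m(u)\,du\ge0.$$
So there is a $b\in[b_-,b_+]$ with $\int_0^bm=d$. Since $\phi(\theta n(u))=0$ for $u>b_-$,
$$2\underline\rho=\int_0^b\Big(\theta m(u)+(1-\lambda_u)e^{-\lambda_u}\Big)du=\int_0^be^{-\lambda_u}\,du. \tag{4}$$

Next we choose the intervals. Let $s=\lfloor\sqrt d\rfloor$. Cut $(0,b)$ so that each resulting open interval $I_i$ has three properties:

- Its length is at most $1/s$. This takes at most $s-1$ cuts.
- The function $\lambda_u$ varies by at most $1/s$ on it. By monotonicity, this takes at most $s-1$ cuts.
- It satisfies $\int_{I_i}m\le d/(d-2s)$. This takes $d-2s-1$ cuts.

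There are at most $d-2$ intervals, so Lemma 13 applies.

Let $\lambda_i^*\le1$ be the supremum of $\lambda_u$ on $I_i$. Since $s^2\le d$,
$$\sum_{j=1}^{t-1}a_{ij}=\int_{I_i}n(u)\,du\le\frac{\lambda_i^*\,d}{d-2s}\le\frac{\lambda_i^*}{1-2/s}.$$
We have $a_{ij}\le1/s$ and $-\ln(1-a)\le a/(1-a)$. Hence, for every $u\in I_i$,
$$-\ln\prod_{j=1}^{t-1}(1-a_{ij})\le\frac{\lambda_i^*}{(1-1/s)(1-2/s)}\le\lambda_i^*+\frac3{s-3}\le\lambda_u+\frac4{s-3}\le\lambda_u+\frac8{\sqrt d}.$$
The last step uses $s-3>\sqrt d-4\ge\sqrt d/2$. Lemma 13 and Equation (4) now give
$$R_F(\Delta)\ge\frac12\,e^{-8/\sqrt d}\int_0^be^{-\lambda_u}\,du\ge\left(1-\frac8{\sqrt d}\right)\underline\rho.\qquad\square$$

## 5 LEARNING WITH A CONSTANT RATE OF DRIFT

Theorems 6, 10, 11 and 12, together with the bound $R_F\le1/2$, show that
$$\sup_{\mathrm{VCdim}(F)=d}R_F(\Delta)=(1-o(1))\min(\overline\rho,1/2),\qquad \inf_{\mathrm{VCdim}(F)=d}R_F(\Delta)=(1-o(1))\,\underline\rho$$
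as $d\to\infty$, uniformly in $t$ and $\Delta$.

We now take $\Delta_j=j\gamma$ with $\gamma>0$, which is the setting of [Bar92]. The upper curve becomes
$$\overline\rho=\min_{1\le k\le t-1}\left(\frac dk+\frac{(k+1)\gamma}2\right). \tag{5}$$
It equals $d/(t-1)+\gamma t/2$ while $t-1\le\sqrt{2d/\gamma}$. The next theorem describes the steady state that follows.

**Theorem 14** *Let $F$ have VC-dimension $d$, and let $t-1\ge\sqrt{2d/\gamma}$. Then*
$$\hat M_{Q_1,F}(\gamma,t)\le\sqrt{2d\gamma}+\gamma,\qquad R_{C_d}(\gamma,t)\le\kappa\sqrt{d\gamma}+\frac\gamma2.$$
*Conversely, if $d\ge3$ and $d\gamma\le1/8$, then for every $t\ge2$,*
$$R_{G_d}(\gamma,t)\ge\left(1-2\sqrt{\frac{\ln d}d}\right)\sqrt{2d\gamma},\qquad R_F(\gamma,t)\ge\left(1-\frac8{\sqrt d}\right)\kappa\sqrt{d\gamma}.$$

**Proof** It suffices to estimate the two curves.

Taking $k=\lceil\sqrt{2d/\gamma}\,\rceil$ in (5) gives $\overline\rho\le\sqrt{2d\gamma}+\gamma$ for the stated range of $t$. For every $t$, the arithmetic-geometric mean inequality gives $\overline\rho\ge\sqrt{2d\gamma}$. Moreover $\sqrt{2d\gamma}\le1/2$ when $d\gamma\le1/8$.

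To bound $\underline\rho$ from above, take $\theta=\kappa\sqrt{\gamma/d}$. Then $\theta(t-1)\ge\kappa\sqrt2>1/e$. For $j\gamma<u\le(j+1)\gamma$ we have $n(u)=\min(j,t-1)$, and hence $\phi(\theta n(u))=\phi(\theta j)$. As $\phi$ is nonincreasing,
$$\Psi(\theta)\le\theta d+\gamma\sum_{j\ge0}\phi(\theta j)\le\theta d+\gamma+\frac{\gamma\kappa^2}\theta=2\kappa\sqrt{d\gamma}+\gamma.$$

To bound $\underline\rho$ from below, note that $n(u)\le u/\gamma$ for every $t$. If $\theta\ge\gamma/e$, then
$$\Psi(\theta)\ge\theta d+\int_0^1\phi(\theta u/\gamma)\,du=\theta d+\frac{\gamma\kappa^2}\theta\ge2\kappa\sqrt{d\gamma}.$$
If $\theta<\gamma/e$, then $\Psi(\theta)\ge\int_0^1\phi(u/e)\,du=e\kappa^2$. This exceeds $2\kappa\sqrt{d\gamma}$ when $d\gamma\le1/8$, because $e\kappa>1/\sqrt2$. $\square$

We can restate these bounds as conditions on the rate of drift.

**Corollary 15** *For $0<\epsilon\le1$, every class of VC-dimension $d$ can be $(\epsilon,\gamma)$-predicted if*
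$$\gamma\le\frac{\epsilon^2}{2d+2}.$$
*Furthermore, for each $0<\eta<1$ there is a $d_0$ such that the following hold for all $d\ge d_0$ and $0<\epsilon\le1/10$.*

- *The class $G_d$ cannot be $(\epsilon,\gamma)$-predicted if $\gamma\ge(1+\eta)\epsilon^2/(2d)$.*
- *No class of dimension $d$ can be $(\epsilon,\gamma)$-predicted if $\gamma\ge(1+\eta)\epsilon^2/(\kappa^2d)$.*
- *The class $C_d$ can be $(\epsilon,\gamma)$-predicted if $\gamma\le(1-\eta)\epsilon^2/(\kappa^2d)$.*

**Proof** If $\gamma\le\epsilon^2/(2d+2)$, then
$$\sqrt{2d\gamma}+\gamma\le\epsilon\sqrt{1-\frac1{d+1}}+\frac\epsilon{2d+2}<\epsilon.$$
For the two negative statements, observe that $R_F(\gamma,t)$ is nondecreasing in $\gamma$. Apply the lower bounds of Theorem 14 at $\min(\gamma,1/(8d))$, and use $\kappa/\sqrt8>1/10$. For the last statement, the upper bound of Theorem 14 for $C_d$ is at most $\epsilon\sqrt{1-\eta}+\epsilon^2/(2\kappa^2d)$, which is less than $\epsilon$ for large $d$. $\square$

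For comparison, the sufficient condition in [Bar92] is $\gamma<\epsilon^3/(64d^2)$. The necessary condition there has the constant $16e^2\approx118$, where the best constant is $1/\kappa^2\approx9.25$.

## 6 CONCLUSIONS

For a fixed target and a drifting distribution, we have determined the optimal learning curves of the hardest and easiest classes of VC-dimension $d$, with a relative error that vanishes as $d$ grows. With drift $\gamma$ per trial, they level off at $\sqrt{2d\gamma}$ and $\kappa\sqrt{d\gamma}$. For large $d$, the structure of a class beyond its dimension can therefore change the steady-state error by a factor of $4/\sqrt{1-e^{-2}}\approx4.30$, and by no more. The one-inclusion graph strategy attains the upper curve without knowing the drift. Every consistent strategy attains the optimal steady-state order.

Three questions remain. Our constants are sharp as $d\to\infty$, and we have not found the best constant for a fixed small $d$. The constant $60$ in Theorem 8 has not been optimized, and the best value for arbitrary consistent strategies is unknown. Finally, our proofs rely on old labels remaining correct, so they do not give sharp constants when the target moves or the labels are noisy.
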